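\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\px}{\mathbf{x}}
\newcommand{\pv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\safe}{\mathrm{s}}
\newcommand{\unsafe}{\mathrm{u}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\low}[1]{\underline{#1}}

\title{A Short Proof of Minimax Synthesis for\\
Piecewise Constant Stochastic Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazouz, Mathiesen, Laurenti and Lahijanian reduced the synthesis of piecewise
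constant (PWC) stochastic barrier functions (SBFs) to a minimax problem over
bounds on the transition probabilities. This paper gives a short,
self-contained proof of their theorem for discrete-time systems with measurable
dynamics, a finite horizon, and a finite partition of the safe set. The safety
guarantee follows from one identity and one scalar recursion, with no maximal
inequality, value function, or auxiliary process. Optimality is proved relative
to the given bounds. A two-cell example shows that it can fail for the true
kernel, even when the bounds are the tightest possible intervals. For interval
bounds, we also prove that their linear program is exact, without invoking
strong duality, and that their counter-example guided method terminates at an
optimum.
\end{abstract}

\noindent\textit{Key words:} Barrier Certificates, Stochastic Systems,
Probabilistic Safety, Linear Programming.

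\section{Introduction}

A safety guarantee for a stochastic system concerns entire trajectories, which
can rarely be analyzed directly. \emph{Stochastic barrier functions}
(SBFs)~\cite{kushner} replace this analysis by inequalities on a single time
step. Work~\cite{pwsbf} showed that these inequalities are especially tractable
for \emph{piecewise constant} (PWC) functions. Its main result, Theorem~2,
states that a solution of a finite minimax problem is a PWC-SBF with the best
safety bound. Its three synthesis algorithms all solve that problem.

The proof in \cite{pwsbf} has three layers. The theorem is derived from a
corollary on general piecewise functions. The corollary is derived from a
safety bound quoted from \cite{unifying}, where it is obtained by comparison
with a dynamic program. The passage to a linear program (LP) then calls on
strong duality.

In this paper, we prove the theorem directly. A PWC barrier $B$ equals $1$ on
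the unsafe set, so $1-B$ vanishes there. Hence, if we average $1-B$ over the
trajectories that have been safe so far, discarding a trajectory as it exits
costs nothing. The barrier inequality then says that this average drops by at
most a constant per step, which is the safety bound.

The contributions are:
\begin{itemize}
\item A proof of the synthesis theorem that uses no earlier result on barriers
(Theorem~\ref{th:main}). It allows measurable dynamics, measurable cells, and
any compact sets enclosing the transition probabilities. Optimality is relative
to those sets.
\item For interval bounds, a proof that the LP of \cite{pwsbf} is exact, by
writing down its multipliers (Theorem~\ref{th:lp}), and a short proof of
optimal termination for counter-example guided synthesis
(Corollary~\ref{cor:cegs}).
\item An example showing that optimality for the true kernel, which the wording
of \cite[Theorem~2]{pwsbf} may suggest, is false in general
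(Section~\ref{sec:example}).
\end{itemize}

\subsection{Related Work}

The safety bound for SBFs goes back to Kushner~\cite{kushner}. We know of three
routes to it. The first builds a nonnegative supermartingale and applies
Ville's inequality; see, e.g., \cite{cosner}. The second expresses safety as a
dynamic program~\cite{abate} and bounds its value functions by backward
induction~\cite{unifying,chen}. The third freezes the system when it leaves the
safe set~\cite{xue}. This last route is the shortest we know and the closest to
ours. Our recursion is the classical stopped-process estimate rewritten for
$1-B$, a form in which the stopped process need not be introduced. We claim a
simpler argument, not a new inequality.

Maximizing a linear function over probability intervals by sorting is Dantzig's
rule for the continuous knapsack problem~\cite{dantzig}, known for interval
Markov models as O-maximization~\cite{givan}. Work~\cite{delim} combines this
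ordering with duality. Our multipliers are the standard ones for that rule.
Work~\cite{pwcbf} extends \cite{pwsbf} to control synthesis, using the same
safety bound and Lagrangian duality. The conservatism of interval models is
well documented~\cite{unifying,gracia}; our example shows its effect on the
minimizing barrier.

\section{Problem Formulation}

Let
\begin{equation}\label{eq:system}
\px_{k+1}=f(\px_k,\pv_k),\qquad \px_k\in\R^n,
\end{equation}
where $f$ is measurable and the $\pv_k$ are independent copies of a random
vector $\pv$. This is a Markov process with kernel
$T(X\mid x)=\Pr[f(x,\pv)\in X]$. We write $\Pr^{x_0}$ for its law from $x_0$.
Fix a bounded measurable safe set $X_\safe$, its complement $X_\unsafe$, a
nonempty initial set $X_0\subseteq X_\safe$, and an integer horizon $N\ge1$.

\begin{definition}[Probabilistic Safety]
Let $S_k$ be the event that $\px_0,\dots,\px_k$ all lie in $X_\safe$. The
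safety probability is $P_\safe=\inf_{x_0\in X_0}\Pr^{x_0}[S_N]$.
\end{definition}

\begin{problem}[Safety Certificate]
Given a partition of $X_\safe$ and bounds on the transition probabilities
between its cells, find the PWC barrier that certifies the largest lower bound
on $P_\safe$ from these data.
\end{problem}

\paragraph{Approach overview.}
Sections~\ref{sec:sbf} and~\ref{sec:pw} contain only definitions.
Section~\ref{sec:synthesis} states the main theorem and gives its entire proof.
Section~\ref{sec:computation} treats computation and is not needed for that
proof.

\section{Stochastic Barrier Functions}\label{sec:sbf}

A measurable $B:\R^n\to[0,\infty)$ is an \emph{SBF for $T$ with constants
$\eta,\beta\ge0$} if $B\ge1$ on $X_\unsafe$, $B\le\eta$ on $X_0$, and
\begin{equation}\label{eq:drift}
\int B(y)\,T(dy\mid x)\le B(x)+\beta\qquad\forall x\in X_\safe .
\end{equation}
We call $1-(\eta+N\beta)$ the \emph{bound} of $B$ with these constants. We do
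not assume that this number is a lower bound on $P_\safe$; that is part of what
we prove.

\section{Piecewise Stochastic Barrier Functions}\label{sec:pw}

Partition $X_\safe$ into nonempty measurable cells $X_1,\dots,X_K$, and let
$J=\{1,\dots,K,\unsafe\}$. For $b\in\R^K$, put $\bar b=(b,1)\in\R^J$ and let
$B_b$ be the function equal to $\bar b_j$ on $X_j$ for $j\in J$. These
functions form the class $\cB_K$. Only those with $b\ge0$ can be SBFs.

The \emph{row} of a kernel at $x$ is the probability vector
$r(x)=(T(X_j\mid x))_{j\in J}$. For each $i\le K$, let $\cP_i$ be a compact set
of probability vectors that contains $r(x)$ for all $x\in X_i$, and let
$\cP=\cP_1\times\dots\times\cP_K$. The case considered in \cite{pwsbf} is that
of \emph{interval bounds},
\begin{equation}\label{eq:interval}
\cP_i=\Big\{p\in\R^J:\ \low p_{ij}\le p_j\le\up p_{ij}\ \ \forall j\in J,\quad
\sum_{j\in J}p_j=1\Big\},\qquad \low p_{ij},\up p_{ij}\in[0,1].
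\end{equation}
A kernel is \emph{consistent} if, for every $i$, its rows on $X_i$ lie in
$\cP_i$. Thus $T$ is consistent, and the data $\cP$ do not distinguish it from
the other consistent kernels.

\section{Piecewise Constant SBF Synthesis}

\subsection{PWC-SBF Synthesis}\label{sec:synthesis}

The minimax problem of \cite{pwsbf} is
\begin{equation}\label{eq:minimax}
\min_{b}\ \max_{(p_i)_{i=1}^K\in\cP}\ \eta+N\beta
\end{equation}
subject to, for $i=1,\dots,K$,
\[
b_i\ge0,\qquad b_i\le\eta\ \text{ if }X_i\cap X_0\ne\emptyset,\qquad
\bar b^\top p_i\le b_i+\beta_i,\qquad 0\le\beta_i\le\beta .
\]
As in \cite[Section~5.2.3]{pwsbf}, the scalars $\eta,\beta_i,\beta$ take the
least values that the constraints allow. With $a^+=\max\{a,0\}$, the problem is
therefore to minimize $\cL(b)=\eta(b)+N\beta(b)$ over $b\ge0$, where
\[
\eta(b)=\max_{i:\,X_i\cap X_0\ne\emptyset}b_i,\qquad
\beta(b)=\max_{i\le K}\ \max_{p\in\cP_i}\,(\bar b^\top p-b_i)^+ .
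\]

\begin{theorem}[PWC-SBF Synthesis]\label{th:main}
Let $b^*$ solve Problem~\eqref{eq:minimax}.
\begin{enumerate}
\item[(i)] For $T$, and for every other consistent kernel, $B_{b^*}$ is an SBF
with constants $\eta(b^*),\beta(b^*)$, and $P_\safe\ge1-\cL(b^*)$.
\item[(ii)] No member of $\cB_K$ guarantees a larger bound from the data $\cP$.
That is, for every $b\ge0$ there is a consistent kernel for which every bound
of $B_b$ is at most $1-\cL(b^*)$.
\item[(iii)] If each $\cP_i$ is the closure of the set of rows of $T$ on $X_i$,
then the kernel in (ii) can be taken to be $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any $b\ge0$ and any kernel $T$ with rows $r$,
\begin{equation}\label{eq:identity}
\int B_b(y)\,T(dy\mid x)-B_b(x)=\bar b^\top r(x)-b_i\qquad\forall x\in X_i .
\end{equation}

(i) Let $B=B_{b^*}$, $\eta=\eta(b^*)$ and $\beta=\beta(b^*)$. Since
$r(x)\in\cP_i$, Equation~\eqref{eq:identity} gives \eqref{eq:drift}, so $B$ is
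an SBF. Start from $x_0\in X_0$ and put $s_k=\E[\one_{S_k}(1-B(\px_k))]$.
Because $1-B$ vanishes on $X_\unsafe$,
\begin{equation}\label{eq:recursion}
s_{k+1}=\E\big[\one_{S_k}(1-B(\px_{k+1}))\big]\ge s_k-\beta ,
\end{equation}
where the inequality is \eqref{eq:drift}, conditioned on $\px_0,\dots,\px_k$.
As $B\ge0$ and $B(x_0)\le\eta$,
\[
\Pr\nolimits^{x_0}[S_N]\ \ge\ s_N\ \ge\ s_0-N\beta\ \ge\ 1-\eta-N\beta .
\]

(ii) Let $p_i$ maximize $\bar b^\top p$ over $\cP_i$. Choose points
$z_j\in X_j$ for $j\in J$, and take the kernel that jumps from $X_i$ to $z_j$
with probability $p_{ij}$ and is arbitrary on $X_\unsafe$. Its row on $X_i$ is
$p_i$, so it is consistent. By \eqref{eq:identity}, any constants of $B_b$ for
this kernel have $\beta\ge\beta(b)$. They also have $\eta\ge\eta(b)$, so
$\eta+N\beta\ge\cL(b)\ge\cL(b^*)$.

(iii) Here the rows of $T$ are dense in $\cP_i$, so \eqref{eq:identity} forces
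$\beta\ge\beta(b)$ for $T$ itself. Conclude as in (ii).
\end{proof}

For the sets \eqref{eq:interval}, parts (i) and (ii) give
\cite[Theorem~2]{pwsbf} in the sense used in its proof and by its algorithms,
where the $\beta_i$ are computed from the interval constraints. If optimality
is instead read with respect to the true kernel, it holds under the hypothesis
of (iii), and Section~\ref{sec:example} shows that it can fail otherwise.

The assumptions in \cite{pwsbf} on continuity of $f$, compactness of the cells,
and null cell boundaries were not used. The atoms in (ii) are also inessential:
$z_j$ may be replaced by a random point of $X_j$ with any fixed law.

\subsection{Computation of PWC-SBFs}\label{sec:computation}

Throughout this subsection, the $\cP_i$ are the interval sets
\eqref{eq:interval}.

\subsubsection{Dual Linear Program}

Write $\cP_i=\{p:H_ip\le h_i\}$, where the rows are, in order,
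\[
p\le\up p_i,\qquad -p\le-\low p_i,\qquad \one^\top p\le1,\qquad
-\one^\top p\le-1 .
\]
(Counting the normalization, there are $2(K+2)$ rows, as in \cite{pwcbf}.) The
LP of \cite[Theorem~3]{pwsbf} minimizes $\eta+N\beta$ subject to, for
$i=1,\dots,K$,
\begin{equation}\label{eq:lp}
\begin{gathered}
0\le b_i\le1,\qquad b_i\le\eta\ \text{ if }X_i\cap X_0\ne\emptyset,\qquad
0\le\beta_i\le\beta,\\
\lambda_i\ge0,\qquad H_i^\top\lambda_i=\bar b,\qquad
h_i^\top\lambda_i\le b_i+\beta_i .
\end{gathered}
\end{equation}

\begin{theorem}[PWC-SBF Dual LP]\label{th:lp}
For interval bounds, Problem~\eqref{eq:minimax} has a solution in $[0,1]^K$ and
has the same value as LP~\eqref{eq:lp}. A triple $(b,\eta,\beta)$ extends to an
optimal solution of the LP if and only if $b\in[0,1]^K$ solves
\eqref{eq:minimax}, $\eta=\eta(b)$, and $\beta=\beta(b)$.
\end{theorem}

\begin{proof}
Replace $b\ge0$ by its entrywise minimum with $1$. This does not increase
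$\eta(b)$ or any $\bar b^\top p$. For an index with $b_i\le1$, the gap
$\bar b^\top p-b_i$ therefore does not increase. For an index with $b_i>1$, the
new gap is at most $0$. Hence $\cL$ does not increase. Being continuous, $\cL$
attains its minimum over $b\ge0$ in $[0,1]^K$.

It remains to show that, for fixed $b\in[0,1]^K$, the least feasible $\eta$ and
$\beta$ in \eqref{eq:lp} are $\eta(b)$ and $\beta(b)$. For $\eta$ this is
clear. For $\beta$, any $\lambda\ge0$ with $H_i^\top\lambda=\bar b$ and any
$p\in\cP_i$ satisfy
\begin{equation}\label{eq:weak}
\bar b^\top p=\lambda^\top H_ip\le\lambda^\top h_i ,
\end{equation}
so it suffices to exhibit, for each $i$, a pair $(p,\lambda)$ with equality.

Start at $p=\low p_i$. Raise the coordinates toward their upper bounds one at a
time, in order of decreasing $\bar b_j$, and stop when they sum to $1$. This
happens because $\cP_i$ is nonempty. Let $t\ge0$ be the value of $\bar b_j$ at
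the coordinate where we stop (the first coordinate, if nothing is raised). Then
$p_j=\up p_{ij}$ when $\bar b_j>t$, and $p_j=\low p_{ij}$ when $\bar b_j<t$.
The vector
\[
\lambda=\big((\bar b-t\one)^+,\ (t\one-\bar b)^+,\ t,\ 0\big)\ge0
\]
satisfies $H_i^\top\lambda=\bar b$ and is nonzero only on rows that are tight
at $p$. Thus equality holds in \eqref{eq:weak}.
\end{proof}

\paragraph{Computational Complexity.}
For given $b$, one sort of $\bar b$ and $O(K)$ further operations per cell
produce both the worst distribution and the optimal multiplier.

\subsubsection{Counter-Example Guided Synthesis}

This method of \cite{pwsbf} maintains finite sets
$\tilde\cP_i\subseteq\cP_i$. Each round minimizes $\eta+N\beta$ over
$b\in[0,1]^K$, $\eta\ge\eta(b)$ and $\beta\ge0$, subject to
$\bar b^\top p\le b_i+\beta$ for all $i$ and all $p\in\tilde\cP_i$. If
$\beta(b)\le\beta$, the method stops. Otherwise, it adds to each $\tilde\cP_i$
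a maximizer of $\bar b^\top p$ over $\cP_i$, taken from a fixed finite set
$V_i$. In \cite{pwsbf}, $V_i$ is the vertex set of $\cP_i$. One can also use
the vectors $p$ built in the last proof, one for each ordering of $J$. The
usual cutting-plane argument now gives \cite[Theorem~4]{pwsbf}.

\begin{corollary}\label{cor:cegs}
For interval bounds, the method stops after finitely many rounds at a solution
of Problem~\eqref{eq:minimax}.
\end{corollary}

\begin{proof}
In a round that does not stop, some added maximizer violates an inequality that
all members of its $\tilde\cP_i$ satisfy, so it is new. This can happen at most
$\sum_i|V_i|$ times. Let $b^*\in[0,1]^K$ solve \eqref{eq:minimax}. The triple
$(b^*,\eta(b^*),\beta(b^*))$ is feasible in every round, so the final round has
$\cL(b)\le\eta+N\beta\le\cL(b^*)$.
\end{proof}

\section{Evaluations}

\subsection{A Two-Cell System}\label{sec:example}

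We show that the solution of \eqref{eq:minimax} need not be the best PWC-SBF
for the true kernel. Let $C_m=[m-\frac13,m+\frac13]$, and take $N=1$,
$X_0=X_1=C_0\cup C_1$, and $X_2=C_2$. Let $\pv$ be uniform on $C_{-1}\cup C_1$,
and let
\[
f(x,v)=\begin{cases}2&x\in C_0,\\ v&x\in C_1,\\ 3&\text{otherwise.}\end{cases}
\]
The cells are compact and disjoint, $f$ is continuous on each of them, and
their boundaries are hit with probability zero. So the standing assumptions of
\cite{pwsbf} hold. In the order $(1,2,\unsafe)$, the rows on $C_0$, $C_1$ and
$C_2$ are $(0,1,0)$, $(\frac12,0,\frac12)$ and $(0,0,1)$. With the tightest
intervals, $\cP_1$ consists of the probability vectors with
$p_1,p_\unsafe\le\frac12$, and $\cP_2=\{(0,0,1)\}$.

The vectors $(0,\frac12,\frac12)\in\cP_1$ and $(0,0,1)\in\cP_2$ give
\[
\cL(b)\ge\tfrac12(1+b_2),\qquad \cL(b)\ge b_1+1-b_2 .
\]
Hence $\cL(b)\le\frac23$ forces $b=(0,\frac13)$. At this point
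$\cL(b)=\frac23$, since
$\frac13p_2+p_\unsafe\le\frac13+\frac23p_\unsafe\le\frac23$ on $\cP_1$. So
$b^*=(0,\frac13)$ is the unique solution. Even for the true kernel, $B_{b^*}$
needs $\beta\ge\frac23$ on $X_2$, and its best bound is $\frac13$.

In contrast, for $b=(0,\frac12)$ the right side of \eqref{eq:identity} equals
$\frac12$ at every safe point. Thus $B_b$ is an SBF for $T$ with $\eta=0$ and
$\beta=\frac12$. Its bound is $\frac12$, which is the exact value of $P_\safe$.

\subsection{Comparison with Earlier Proofs}

Table~\ref{tab:compare} lists what each route needs in order to pass from the
one-step inequality \eqref{eq:drift} to the safety bound.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.25\textwidth}p{0.27\textwidth}p{0.40\textwidth}@{}}
\toprule
Route & Object introduced & Steps\\
\midrule
Supermartingale \cite{cosner} & A time-compensated process &
Verify the supermartingale property; apply Ville's inequality.\\[3pt]
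Dynamic programming \cite{unifying,chen}, used in \cite{pwsbf} &
$N+1$ value functions &
Show that they represent $P_\safe$; run a backward induction over safe and
unsafe states.\\[3pt]
Frozen dynamics \cite{xue} & A second stochastic system &
Match the exit probabilities; extend the one-step inequality to unsafe states;
iterate.\\[3pt]
This paper & The numbers $s_k$ & Iterate \eqref{eq:recursion}.\\
\bottomrule
\end{tabular}
\caption{Routes to the safety bound.}\label{tab:compare}
\end{table}

The saving is largest against the proof in \cite{pwsbf}, since the dynamic
program and the corollary on general piecewise functions both disappear.
Against \cite{xue} it is modest: the second system, the lemma about it, and the
unsafe case are removed. The cited works also prove results beyond this bound,
and the comparison concerns only what Theorem~\ref{th:main} requires.

\section{Conclusion}

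The minimax synthesis theorem for PWC-SBFs follows from
Equation~\eqref{eq:identity} and the recursion~\eqref{eq:recursion}. Its
optimality statement holds relative to the given transition bounds, and holds
for the true kernel when those bounds are the closures of the true sets of
rows. For interval bounds, truncation at $1$ and one explicit multiplier per
cell show that the dual LP is exact.

We have not addressed the claims of \cite{pwsbf} on partition refinement or on
the convergence of gradient descent. The example suggests a further question:
which inexpensive enlargements of the interval data recover the best PWC-SBF
for the true kernel?

\begin{thebibliography}{99}\small

\bibitem{kushner}
H.~J. Kushner, \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem{pwsbf}
R.~Mazouz, F.~B. Mathiesen, L.~Laurenti, and M.~Lahijanian, ``Piecewise
stochastic barrier functions,'' arXiv:2404.16986, 2024.

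\bibitem{unifying}
L.~Laurenti and M.~Lahijanian, ``A unifying perspective for safety of
stochastic systems: From barrier functions to finite abstractions,''
arXiv:2310.01802, 2023.

\bibitem{cosner}
R.~K. Cosner, P.~Culbertson, and A.~D. Ames, ``Bounding stochastic safety:
Leveraging Freedman's inequality with discrete-time control barrier
functions,'' arXiv:2403.05745, 2024.

\bibitem{abate}
A.~Abate, M.~Prandini, J.~Lygeros, and S.~Sastry, ``Probabilistic reachability
and safety for controlled discrete time stochastic hybrid systems,''
\emph{Automatica}, vol.~44, no.~11, 2008.

\bibitem{chen}
Y.~Chen, S.~Li, and X.~Yin, ``On the construction of barrier certificates: A
dynamic programming perspective,'' arXiv:2507.17222, 2025.

\bibitem{xue}
B.~Xue, ``Finite-time safety and reach-avoid verification of stochastic
discrete-time systems,'' arXiv:2404.18118, 2024.

\bibitem{dantzig}
G.~B. Dantzig, ``Discrete-variable extremum problems,'' \emph{Operations
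Research}, vol.~5, no.~2, 1957.

\bibitem{givan}
R.~Givan, S.~Leach, and T.~Dean, ``Bounded-parameter Markov decision
processes,'' \emph{Artificial Intelligence}, vol.~122, 2000.

\bibitem{delim}
G.~Delimpaltadakis, M.~Lahijanian, M.~Mazo~Jr., and L.~Laurenti, ``Interval
Markov decision processes with continuous action-spaces,'' arXiv:2211.01231,
2022.

\bibitem{pwcbf}
R.~Mazouz, L.~Laurenti, and M.~Lahijanian, ``Piecewise control barrier
functions for stochastic systems,'' arXiv:2507.17703, 2025.

\bibitem{gracia}
I.~Gracia and M.~Lahijanian, ``On the optimality of uncertain MDP
abstractions,'' arXiv:2604.13377, 2026.

\end{thebibliography}

\end{document}
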